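# Sharp Stability Thresholds for the Sketched Newton-type Method in Non-smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketched Newton-type method solves the Newton system only on a random $d$-dimensional subspace of $\mathbb R^n$. It converges for every $d$ on a strongly convex quadratic, and its unsketched version converges locally on regular semismooth problems. We determine when local convergence survives the combination of Gaussian sketching and non-smoothness. With unit steps, it is guaranteed if and only if $d\ge n-1$. For every $d\le n-2$ there is a strongly convex objective with a Lipschitz, strongly semismooth gradient on which Newton's method terminates in one step, while the sketched method diverges almost surely from every point other than the solution. We compute the worst divergence rate exactly. For a fixed condition number and $n\to\infty$, we find the supremum of the stable step sizes in closed form. We apply the results to step rejection and to the positive-part nonlinearity.

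***Keywords:*** Newton's Method, Sketching, Semismoothness, Newton Differentiability, Lyapunov Exponents

## 1 Introduction

Newton's method owes much of its reach to two extensions. Generalized derivatives make it applicable to non-smooth problems without giving up fast local convergence [14]. Random subspaces make it affordable when the full linear system is too large. Pinta [13, Section 4.3] combines the two in a *sketched Newton-type operator*. That work gives a one-step estimate under a probabilistic hypothesis on the sketch, and tests the method on a smooth problem. It leaves open whether the iteration converges locally when the problem is really non-smooth. This paper answers that question for Gaussian sketches.

Random subspace Newton steps have been analyzed for quadratics in [6, 2, 9] and for twice differentiable objectives in [5, 4, 7]. Non-smooth Newton-type methods with sampled or stale derivatives are studied in [11, 15, 1]. We know of no earlier necessary and sufficient condition for the local convergence of the sketched non-smooth method.

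We consider the problem $\min_{x\in U}f(x)$ on an open set $U\subseteq\mathbb R^n$. Let $F$ be the gradient of $f$ or, as in [13], its subgradient of least norm. The method is

$$x^{k+1}=x^k-\theta\,S_k^T(S_kH_kS_k^T)^{-1}S_kF(x^k),\tag{1}$$

where $H_k$ is a generalized derivative of $F$ at $x^k$, the matrix $S_k\in\mathbb R^{d\times n}$ is Gaussian, and $\theta>0$. The operator of [13] has $\theta=1$.

To first order, a unit step applies an $H_k$-orthogonal projection to the error. For a smooth problem these projections share a limiting inner product. For a non-smooth problem the inner product can keep changing, however close the iterates are to the solution.

We prove two sharp results. Theorem 3.1 shows that one dimension can always be discarded, but two cannot. Theorem 3.2 finds the critical step size when the matrices $H_k$ have spectrum in $[1,\kappa]$ and $n$ is large. For unit steps and $\kappa\ge4$, it places the boundary of guaranteed convergence at
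$$\frac dn=\frac{\kappa}{\kappa+8}.$$

The remainder of this section collects probabilistic tools. Section 2 states the regularity assumption and studies a single step. Section 3 contains the main theorems, and Section 4 gives two applications.

### 1.1 Stochastics

Throughout, $1\le d<n$ and $m=n-d$. The matrix $S\in\mathbb R^{d\times n}$ has independent standard normal entries, so its row space $V$ is uniformly distributed. We write $P_V$ for the orthogonal projection onto $V$. For a unit vector $e$, the variable $Z=\operatorname{dist}(e,V)^2$ has the law $\operatorname{Beta}(m/2,d/2)$.

Let $\chi_j$ denote the length of a standard normal vector in $\mathbb R^j$, and let $\psi$ be the digamma function. We set
$$\gamma_m=\mathbb E\log\chi_m-\mathbb E\log\chi_1=\tfrac12\big(\psi(m/2)-\psi(1/2)\big).$$
Thus $\gamma_1=0$, $\gamma_2=\log2$, $\gamma_3=1$, and $\gamma_m=\frac12\log m+O(1)$.

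For a smooth function $g$ of $V$, let $|\nabla g|(V)$ be the maximum of $\frac{d}{ds}g(\exp(sK)V)|_{s=0}$ over skew-symmetric $K$ with Frobenius norm one. The next two inequalities are standard consequences of the logarithmic Sobolev inequality on $SO(n)$ [10, Chapter 5].

**Proposition 1.1 (Concentration).** There are absolute constants $C,c>0$ such that, for $n\ge3$,
$$\operatorname{Var}g\le\frac Cn\,\mathbb E|\nabla g|^2,\qquad \mathbb P(|g-\mathbb Eg|\ge t)\le2\exp\Big(-\frac{cnt^2}{\sup|\nabla g|^2}\Big).$$

We also use two facts about martingales [3].

**Proposition 1.2 (Martingales).**

1. A nonnegative supermartingale satisfies $\mathbb P(\sup_kX_k>t)\le\mathbb EX_0/t$.
2. If $(\xi_k)$ is adapted to $(\mathcal F_k)$ and $\sup_k\mathbb E\xi_k^2<\infty$, then $\frac1k\sum_{j=1}^k\big(\xi_j-\mathbb E(\xi_j\mid\mathcal F_{j-1})\big)\to0$ almost surely.

## 2 Regularity

**Definition 2.1 (Newton Differentiability).** A map $F:U\to\mathbb R^n$ is *Newton differentiable at $\bar x$*, with a differential $\mathcal HF:U\rightrightarrows\mathbb R^{n\times n}$ having nonempty values, if
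$$\sup_{H\in\mathcal HF(x)}\|F(x)-F(\bar x)-H(x-\bar x)\|=o(\|x-\bar x\|).$$

Let $\mathcal K_\kappa$ be the set of symmetric matrices with $I\preceq H\preceq\kappa I$.

**Assumption 2.2 (Regularity).** The map $F$ is Newton differentiable at $\bar x$, $F(\bar x)=0$, and $\mathcal HF(x)\subseteq\mathcal K_\kappa$ for all $x\in U$.

The lower bound $I$ is only a normalization, since scaling $f$ does not affect (1). In (1), the matrix $H_k\in\mathcal HF(x^k)$ may depend measurably on the past, and $S_k$ is then drawn as an independent copy of $S$.

**Definition 2.3 (Stability).** The method is *stable with rate $\rho<1$* if for every $\delta>0$ there are $C,r>0$ such that $\|x^0-\bar x\|\le r$ implies
$$\mathbb P\big(\|x^k-\bar x\|\le C\rho^k\|x^0-\bar x\|\text{ for all }k\big)\ge1-\delta.$$

For a symmetric positive definite $H$ and a unit vector $e$, put
$$M=S^T(SHS^T)^{-1}S,\qquad\Pi=MH,\qquad Y=\|e-\theta\Pi e\|^2,\qquad\Phi(H,e)=\tfrac12\mathbb E\log Y.$$
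If the columns of $Q$ form an orthonormal basis of $V$, then $M=Q(Q^THQ)^{-1}Q^T$. The matrix $\Pi$ is the $H$-orthogonal projection onto $V$. For $H\in\mathcal K_\kappa$,

$$\kappa^{-1}P_V\preceq M\preceq P_V,\qquad Z\le Y\le(1+\theta\kappa)^2.\tag{2}$$

Hence $\Phi$ is continuous, and $\log Y$ has a uniformly bounded second moment on $\mathcal K_\kappa\times\mathbb S^{n-1}$. Moreover, $\Phi\ge\frac12\mathbb E\log Z$ regardless of $\kappa$. The value of $\Phi$ is unchanged by scaling $H$ or by applying the same orthogonal change of variables to $H$ and $e$.

**Lemma 2.4 (Negative Drift).** Suppose Assumption 2.2 holds and $\Phi<\log\rho<0$ on $\mathcal K_\kappa\times\mathbb S^{n-1}$. Then the method is stable with rate $\rho$.

*Proof.* By Dini's theorem, there is $c>0$ for which the mean of $\log\big((\sqrt Y+\theta c)/\rho\big)$ is negative, uniformly in $(H,e)$. This variable is uniformly bounded. Therefore some $s>0$ satisfies $\mathbb E\big((\sqrt Y+\theta c)/\rho\big)^s\le1$ for all $(H,e)$.

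Take a closed ball of radius $r_0$ about $\bar x$, contained in $U$, on which the remainder in Definition 2.1 is at most $c\|x-\bar x\|$. Since $\|M\|\le1$, a step from this ball satisfies
$$\|x^{k+1}-\bar x\|\le(\sqrt Y+\theta c)\|x^k-\bar x\|,$$
with $Y$ evaluated at $H_k$ and at the direction of $x^k-\bar x$. So $(\rho^{-k}\|x^k-\bar x\|)^s$, stopped on leaving the ball, is a supermartingale. With probability at least $1-C^{-s}$ it never exceeds $(C\|x^0-\bar x\|)^s$. On that event the ball is never left, provided $\|x^0-\bar x\|\le r_0/C$. ∎

To prove divergence we must also control the direction of the next iterate.

**Lemma 2.5 (Directions).** The direction of $y=e-\theta\Pi e$ has a density $\pi_{H,e}$ on $\mathbb S^{n-1}$. The set $\{\pi_{H,e}:H\in\mathcal K_\kappa,\ \|e\|=1\}$ is compact in $L^1$.

*Proof.* It suffices to show that the density exists and depends continuously on $(H,e)$ in $L^1$.

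First let $H=I$ and $e=e_1$. The first coordinate of $y$ is $1-\theta(1-Z)$. The others form an orthogonally invariant vector of length $\theta\sqrt{Z(1-Z)}$. The ratio of these two numbers is a nonconstant analytic function of $Z$. So the angle between $y$ and $e_1$ has a density, and hence so does the direction of $y$.

Near any given pair $(H,e)$, choose continuously a matrix $T$ such that $Te=e_1$ and $T^TT$ is a positive multiple of $H$. For instance, follow $H^{1/2}$ by a rotation and a scaling. Then $Ty=e_1-\theta P_{TV}e_1$. The space $TV$ is the row space of $ST^T$, whose Gaussian density is positive and depends continuously on $T$ in $L^1$. Therefore the direction of $Ty$ has a density that depends continuously on $T$ in $L^1$.

Finally, the diffeomorphisms $u\mapsto T^{-1}u/\|T^{-1}u\|$ act isometrically on $L^1$ by push-forward. This action is strongly continuous in $T$, as one sees by approximating with continuous densities. ∎

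We call $f$ *$\kappa$-conical* if it is positively homogeneous of degree two, is $C^\infty$ away from $0$, and has $\nabla^2f(x)\in\mathcal K_\kappa$ for $x\ne0$. Such a function is strongly convex with a Lipschitz gradient. Euler's identity $\nabla f(x)=\nabla^2f(x)x$ shows that the gradient is strongly semismooth. Assumption 2.2 holds at $\bar x=0$ with the Clarke Jacobian and with zero remainder. In particular, the full Newton method terminates in one step.

The next construction uses fast oscillations, like the laminates of the calculus of variations [12].

**Lemma 2.6 (Oscillating Hessians).** Let $p_2,\dots,p_n:\mathbb R\to(1,\kappa)$ be smooth and $1$-periodic, with a common mean $h$. Put
$$D(u)=\operatorname{diag}\big(h,p_2(u_2),\dots,p_n(u_n)\big),\qquad\bar\Phi=\int_{[0,1]^{n-1}}\Phi(D(u),e_1)\,du.$$
For every $\eta>0$ there is a $\kappa$-conical $f$ such that, for every $x^0\ne0$,
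$$\liminf_{k\to\infty}\tfrac1k\log\|x^k\|\ge\bar\Phi-\eta\quad\text{almost surely}.$$

*Proof.* Let $\beta(x)=\|x\|-x_1$ and $u_j(x)=x_j/\beta(x)$ for $j\ge2$. On the sphere these are stereographic coordinates. Direct differentiation shows that $x/\|x\|$ and the vectors $v_j=\beta\nabla u_j$ form an orthonormal basis.

By Lemma 2.5, there is a cap $\mathcal C$ about $e_1$ that has probability at most $\eta/(4\max|\Phi|+1)$ under every $\pi_{H,e}$. Here the maximum is over $\mathcal K_\kappa\times\mathbb S^{n-1}$. Let $\zeta$ be a smooth cutoff, homogeneous of degree zero and with values in $[0,1]$, that vanishes near $e_1$ and equals one on $\mathbb S^{n-1}\setminus\mathcal C$. Choose periodic functions $q_j$ with $q_j''=p_j-h$, and define
$$f_N(x)=\frac h2\|x\|^2+\frac{\zeta(x)\beta(x)^2}{N^2}\sum_{j=2}^nq_j(Nu_j(x)).$$
Uniformly on the sphere,
$$\nabla^2f_N=hI+\zeta\sum_{j=2}^n\big(p_j(Nu_j)-h\big)v_jv_j^T+O(1/N).$$
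The eigenvalues of the main term lie in a fixed compact subset of $(1,\kappa)$. So $f_N$ is $\kappa$-conical for large $N$.

Set $\varphi_N(x)=\Phi(\nabla^2f_N(x),x)$ on the sphere. Outside $\mathcal C$ we have $\varphi_N(x)=\Phi(D(Nu(x)),e_1)+o(1)$ uniformly. By periodic averaging in the chart $u$, these functions converge weak-$*$ to $\bar\Phi$ in $L^\infty(\mathbb S^{n-1}\setminus\mathcal C)$. Weak-$*$ convergence of a bounded sequence is uniform on compact subsets of $L^1$. Hence, for large $N$,

$$\int\varphi_N\,\pi_{H,e}\ge\bar\Phi-\eta\qquad\text{for all }H\in\mathcal K_\kappa,\ \|e\|=1.\tag{3}$$

Take $f=f_N$ and write $\hat x^k=x^k/\|x^k\|$. The conditional mean of $\log\|x^{k+1}\|-\log\|x^k\|$ is $\varphi_N(\hat x^k)$. By (3), the conditional mean of $\varphi_N(\hat x^{k+1})$ is at least $\bar\Phi-\eta$. Two applications of Proposition 1.2(2) finish the proof. ∎

The last lemma describes a step in high dimension. When $d$ is proportional to $n$, its leading terms are the first- and second-order equivalents of LeJeune et al. [9]; see also [2] for the expected projection. We include a proof because we need errors that are small relative to $d/n$, even when $d=1$.

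**Lemma 2.7 (Moments).** Fix $\kappa$ and $\theta$, and write $\alpha_n=d/n$. For $H=\operatorname{diag}(h_i)\in\mathcal K_\kappa$, define $\lambda>0$, $t_i$ and $\Gamma$ by
$$t_i=\frac{h_i}{h_i+\lambda},\qquad\sum_it_i=d,\qquad\Gamma=\frac{m}{\sum_it_i(1-t_i)}.$$
Uniformly in $d$, $H$ and the unit vector $e$, we have $\mathbb E\Pi=\operatorname{diag}(t_i)+O(\alpha_nn^{-1/2})$ in operator norm, $|\nabla Y|=O(1)$, and

$$\mathbb EY=1+\theta\sum_i\langle e,e_i\rangle^2\,t_i(\theta\Gamma t_i-2)+O(\alpha_nn^{-1/4}).\tag{4}$$

If $\alpha_n$ is bounded away from $1$, then also

$$\log\mathbb EY-O(\alpha_n/n)\le2\Phi(H,e)\le\log\mathbb EY.\tag{5}$$

*Proof.* Invariance under sign changes of coordinates shows that $\mathbb EM$ and $\mathbb EM^2$ are diagonal. Put $R=I-\Pi$ and $\tau=\operatorname{tr}M$. Then $RM=0$ and $\operatorname{tr}R=m$. The derivative of $M$ along $\exp(sK)V$ is

$$\dot M=RKM-MKR^T.\tag{6}$$

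*First moment.* Rotation invariance gives $\mathbb E\dot M=0$. Take $K=e_ie_j^T-e_je_i^T$, read off the $(i,j)$ entry, and sum over $j$. This yields
$$\mathbb E\big(\tau R_{ii}-mM_{ii}+(MR)_{ii}\big)=0.$$
By (2), the last term has mean $O(\alpha_n)$. By (6), $|\nabla\tau|=O(\sqrt d)$, so $\operatorname{Var}\tau=O(\alpha_n)$. Since $R_{ii}=1-h_iM_{ii}$ is bounded,
$$(m+h_i\mathbb E\tau)\,\mathbb EM_{ii}=\mathbb E\tau+O(\sqrt{\alpha_n}).$$
The coefficient on the left is at least $n/\kappa$, and $\sqrt{\alpha_n}/n\le\alpha_nn^{-1/2}$. With $\ell=m/\mathbb E\tau$ we obtain
$$\mathbb EM_{ii}=(h_i+\ell)^{-1}+O(\alpha_nn^{-1/2}).$$
The differences $\Delta_i=(h_i+\ell)^{-1}-(h_i+\lambda)^{-1}$ have a common sign and agree up to a factor $\kappa^2$. Since $\sum_ih_iM_{ii}=d$, we have $\sum_ih_i\Delta_i=O(dn^{-1/2})$. Thus each $\Delta_i$ is $O(\alpha_nn^{-1/2})$, which proves the formula for $\mathbb E\Pi$.

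*Second moment.* Replace $H$ by $H+sI$ with $0\le s\le1$, and let all quantities depend on $s$. Put $g(s)=\mathbb EM_{ii}$, $z(s)=s+\lambda(s)$ and $\hat g(s)=(h_i+z(s))^{-1}$. The first part, applied with $\kappa+1$, gives $g-\hat g=O(\alpha_nn^{-1/2})$ on $[0,1]$. Also $g'=-\mathbb E(M^2)_{ii}$ and $g''=2\mathbb E(M^3)_{ii}=O(\alpha_n)$.

The equation for $\lambda$ reads $s=z-m/\sum_j(h_j+z)^{-1}$. Differentiation gives
$$\frac{ds}{dz}=\sum_j\mu_jt_j=\frac1\Gamma,\qquad\text{where }\mu_j=\frac{(h_j+z)^{-1}}{\sum_l(h_l+z)^{-1}}=\frac{1-t_j}m.$$
Each $t_j$ is within a factor $\kappa$ of $\alpha_n$. Hence $z'=\Gamma$ and $h_j+z$ are both of order $1/\alpha_n$. It follows in turn that $h_j+z$, $t_j$, $\mu_j$ and $\Gamma$ have bounded logarithmic derivatives in $s$. Consequently $\hat g'=-\Gamma(h_i+z)^{-2}$ and $\hat g''=O(\alpha_n)$.

A difference quotient of $g-\hat g$ with step $n^{-1/4}$ now gives, at $s=0$,
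$$\mathbb E(M^2)_{ii}=\Gamma(h_i+\lambda)^{-2}+O(\alpha_nn^{-1/4}).$$
Since $\Pi^T\Pi=HM^2H$, this proves (4).

*The logarithm.* From (6) we get $|\nabla Y|=O(\|P_Ve\|+\|P_VHe\|)$. Hence $|\nabla Y|=O(1)$ and $\operatorname{Var}Y=O(\alpha_n/n)$. The upper bound in (5) is Jensen's inequality. For the lower bound, apply $\log u\ge(u-1)-(u-1)^2/u$ to $u=Y/\mathbb EY$ and use $Y\ge Z$:
$$\mathbb E\log Y\ge\log\mathbb EY-\frac1{1-\alpha_n}\,\mathbb E\frac{(Y-\mathbb EY)^2}{Z}.$$
The event $Z\ge(1-\alpha_n)/2$ contributes $O(\operatorname{Var}Y)$ to the last term. Its complement has exponentially small probability by Proposition 1.1. Since $\mathbb EZ^{-2}=\frac{(n-2)(n-4)}{(m-2)(m-4)}$ is bounded, the Cauchy–Schwarz inequality shows that the complement contributes an exponentially small amount. ∎

## 3 Stochastic Framework

Our first theorem holds in every dimension and places no restriction on the condition number.

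**Theorem 3.1.** Let $\theta=1$.

1. For every symmetric positive definite $H$ and every unit vector $e$,
$$\Phi(H,e)<\gamma_m.$$
In particular, if $d=n-1$, the method is stable under Assumption 2.2 for every $\kappa$.
2. Let $d\le n-2$ and $0<\eta<\gamma_m$. There are $\kappa$ and a $\kappa$-conical objective such that, for every $x^0\ne0$, almost surely
$$\gamma_m-\eta\le\liminf_{k\to\infty}\tfrac1k\log\|x^k\|\le\limsup_{k\to\infty}\tfrac1k\log\|x^k\|<\gamma_m.$$

*Proof.*

**1.** Realize $V^\perp$ as the range of a standard Gaussian matrix $W\in\mathbb R^{n\times m}$. Multiply $W$ on the right by an orthogonal matrix that depends only on $W^Te$ and aligns that vector with the first axis. The result has the form $[w,W_0]$, where
$$w=re+g,\qquad r\sim\chi_m,\qquad W_0^Te=0.$$
Here $g$ is standard normal in $e^\perp$, and $r$, $g$, $W_0$ are independent. With $A=H^{-1}$, define
$$B=A-AW_0(W_0^TAW_0)^{-1}W_0^TA,$$
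with $B=A$ if $m=1$. This matrix is positive semidefinite, has rank $d+1\ge2$, and satisfies $W_0^TB=0$.

The vector $y=e-\Pi e$ is characterized by $y-e\in V$ and $Hy\in V^\perp$. Checking these two conditions gives

$$y=\frac{r\,Bw}{\langle w,Bw\rangle}.\tag{7}$$

For a unit vector $v$, write $\langle w,v\rangle=r\langle e,v\rangle+\langle g,v\rangle$. The probability $\mathbb P(|a+\langle g,v\rangle|\le t)$ is a nonincreasing function of $|a|$, and $r$ stochastically dominates $\chi_1$. Replacing $r$ by a standard normal variable therefore shows that $|\langle w,v\rangle|$ stochastically dominates $\chi_1$. Thus

$$\mathbb E\log|\langle w,v\rangle|\ge\mathbb E\log\chi_1.\tag{8}$$

Now condition on $W_0$, and let $w'$ be an independent copy of $w$. Applying (8) to a top eigenvector of $B$ shows that $\log\|Bw\|$ and $\log\langle w,Bw\rangle$ are integrable. Applying (8) to $w'$, and then the Cauchy–Schwarz inequality for $B$, we find
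$$\begin{aligned}\mathbb E\log\|Bw\|+\mathbb E\log\chi_1&\le\mathbb E\log|\langle w',Bw\rangle|\\&<\tfrac12\mathbb E\log\langle w',Bw'\rangle+\tfrac12\mathbb E\log\langle w,Bw\rangle\\&=\mathbb E\log\langle w,Bw\rangle.\end{aligned}$$
The inequality is strict because $B$ has rank at least two and $w,w'$ have densities. Together with (7), this gives $\mathbb E(\log\|y\|\mid W_0)<\gamma_m$, and so $\Phi(H,e)<\gamma_m$.

If $m=1$, then $\gamma_m=0$. The continuous function $\Phi$ therefore has a negative maximum on $\mathcal K_\kappa\times\mathbb S^{n-1}$, and Lemma 2.4 applies.

**2.** Let $H_L=\operatorname{diag}(LI_d,2I_m)$ with $L>2$. Split $S=[S',S'']$, where $S'$ is square. As $L\to\infty$, almost surely
$$e_1-\Pi e_1\to\big(0,\,-(S'')^T(S')^{-T}e_1\big).$$
The reciprocal of $\|(S')^{-T}e_1\|$ is the distance from the first column of $S'$ to the span of the others, and has the law of $\chi_1$. The norm of the limit is therefore distributed as $\chi_m/\chi_1$. By Fatou's lemma and $Y\ge Z$, we may fix $L$ with $\Phi(H_L,e_1)>\gamma_m-\eta/3$.

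In Lemma 2.6 take $p_j\equiv L$ for $2\le j\le d$. For $j>d$, take $p_j\ge2$ with mean $L$ and equal to $2$ on a subinterval of $[0,1]$ of length $1-\delta$. Then $D(u)=H_L$ on a set of measure at least $(1-\delta)^m$. Elsewhere $\Phi(D(u),e_1)\ge\frac12\mathbb E\log Z$, a bound that does not depend on $\delta$. So $\bar\Phi>\gamma_m-2\eta/3$ for small $\delta$.

Choose $\kappa$ larger than all values of the $p_j$. Lemma 2.6, with $\eta/3$ in place of $\eta$, gives the lower bound. The upper bound holds for every conical objective, by part 1, compactness and Proposition 1.2(2). ∎

Thus $e^{\gamma_m}$ is the exact supremum of the long-run growth per step on conical objectives. It depends only on the number of discarded dimensions. Discarding two dimensions can nearly double the error at each step, whatever the value of $n$.

We now fix the condition number. For $\alpha\in[0,1)$ and $\kappa\ge1$, define the continuous function
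$$\theta_*(\alpha,\kappa)=\begin{cases}2\Big(\alpha+\dfrac{1-\alpha}\kappa\Big)&\text{if }\alpha(\kappa-1)\le1,\\[3mm]\dfrac4{1+\sqrt{1+\kappa(1-\alpha)/\alpha}}&\text{if }\alpha(\kappa-1)>1.\end{cases}$$
For $\alpha>0$ put $\lambda_*=\sqrt{1+\kappa(1-\alpha)/\alpha}-1$, so that the second expression equals $4/(2+\lambda_*)$.

**Theorem 3.2.** Fix $\kappa\ge1$ and $\theta>0$, and let $d/n\to\alpha\in[0,1)$. Write $\theta_*=\theta_*(\alpha,\kappa)$. The following hold for all sufficiently large $n$.

1. If $\theta<\theta_*$, the method is stable for every $F$ satisfying Assumption 2.2, with rate
$$\rho=\exp\Big(-\frac{\theta(1-\theta/\theta_*)}{2\kappa}\cdot\frac dn\Big).$$
2. If $\theta>\theta_*$, there are finitely many $G_l\in\mathcal K_\kappa$ such that the least-norm subgradient of $f(x)=\frac12\max_l\langle x,G_lx\rangle$ satisfies Assumption 2.2, and $\|x^k\|$ grows exponentially almost surely for every $x^0\ne0$. The differential is the Hessian of $f$ almost everywhere.
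3. If $\alpha(\kappa-1)>1$ and $\theta>\big(1+\frac{\lambda_*}{\alpha(\kappa-1)}\big)\theta_*$, the same divergence occurs for a $\kappa$-conical objective.

*Proof.*

**1.** Diagonalize $H\in\mathcal K_\kappa$ and use the notation of Lemma 2.7. Let $a=\min t_i$, $b=\max t_i$ and $\ell=(1-a)/a$. Since $a\le\alpha_n$ and $H\in\mathcal K_\kappa$,
$$\ell\ge\frac{1-\alpha_n}{\alpha_n},\qquad\frac{1-b}b\ge\frac\ell\kappa.$$
Averaging the inequalities $(t_i-a)(b-t_i)\ge0$ gives
$$\frac1n\sum_it_i(1-t_i)\ge\alpha_n(1-a)(1-b)+(1-\alpha_n)ab.$$
With $q=\alpha_n/((1-\alpha_n)\kappa)$, it follows that

$$\frac1{\Gamma b}\ge a+\frac{\alpha_n}{1-\alpha_n}\cdot\frac{(1-a)(1-b)}b\ge\frac{1+q\ell^2}{1+\ell}.\tag{9}$$

Both inequalities are equalities if the spectrum of $H$ is $\{1,\kappa\}$.

The derivative in $\ell$ of the last expression has the sign of $q(\ell^2+2\ell)-1$. Its minimum over $\ell>0$ is therefore $2/(2+\lambda_*)$, attained at $\ell=\lambda_*$, where $\lambda_*$ is evaluated at $\alpha_n$. This minimizer exceeds $(1-\alpha_n)/\alpha_n$ exactly when $\alpha_n(\kappa-1)>1$. Otherwise the constrained minimum is attained at $\ell=(1-\alpha_n)/\alpha_n$ and equals $\alpha_n+(1-\alpha_n)/\kappa$. In both cases,
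$$\Gamma b\le2/\theta_*(\alpha_n,\kappa).$$
Since $\alpha_n/\kappa\le t_i\le b$, equations (4) and (5) give, uniformly in $H$ and $e$,
$$\Phi(H,e)\le-\frac{\theta(1-\theta/\theta_*)}{\kappa}\,\alpha_n+o(\alpha_n).$$
Lemma 2.4 completes this part.

**2.** We first find matrices $H$ with spectrum $\{1,\kappa\}$ and $\Gamma b\to2/\theta_*$.

If $\alpha(\kappa-1)\le1$, take $H=\operatorname{diag}(\kappa,1,\dots,1)$. From $d=(n-1)a+b$ and $a\le b\le\kappa a$ we get $a/\alpha_n\to1$. Equality in (9) gives $1/(\Gamma b)\to\alpha+(1-\alpha)/\kappa$.

If $\alpha(\kappa-1)>1$, give the eigenvalue $\kappa$ multiplicity $\lceil\omega n\rceil$, where $\omega=\alpha-1/(\kappa-1)$. The identity $\alpha(\lambda_*^2+2\lambda_*)=\kappa(1-\alpha)$ is equivalent to
$$\frac{1-\omega}{1+\lambda_*}+\frac{\omega\kappa}{\kappa+\lambda_*}=\alpha.$$
Hence $\ell=\lambda\to\lambda_*$, and equality in (9) gives $1/(\Gamma b)\to2/(2+\lambda_*)$.

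Let $e$ be a top eigenvector of $H$. Since $b\ge\alpha_n$ and $\theta>\theta_*$, equations (4) and (5) give $\mathbb EY\ge1+3c\alpha_n$ and $\Phi(H,e)>0$ for large $n$, with $c>0$ independent of $n$. Fix such an $n$. By continuity and compactness, there are $\eta\in(0,1)$ and $c_n>0$ such that $(1-\eta)^{-1}\le1+c\alpha_n$ and, for unit vectors $e$,

$$\langle e,He\rangle\ge(1-\eta)\kappa\quad\Longrightarrow\quad\mathbb EY\ge1+2c\alpha_n\ \text{ and }\ \Phi(H,e)\ge c_n.\tag{10}$$

By compactness of the sphere, we can choose finitely many distinct orthogonal conjugates $G_l$ of $H$ so that $f(x)=\frac12\max_l\langle x,G_lx\rangle$ satisfies

$$(1-\eta)\kappa\|x\|^2\le2f(x)\le\kappa\|x\|^2.\tag{11}$$

The subgradients of $f$ at $x$ are the vectors $Gx$, where $G$ is a convex combination of the active $G_l$. Let $\mathcal HF(x)$ consist of those combinations with $Gx=F(x)$. Then Assumption 2.2 holds at $0$ with zero remainder.

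Two of the quadratic forms tie only on a null set of directions. By Lemma 2.5, the iterates $x^k$ with $k\ge1$ avoid this set almost surely. By (10) and (11), each later increment of $\log\|x^k\|$ has conditional mean at least $c_n$. Proposition 1.2(2) gives exponential growth.

**3.** For a probability law $\nu$ on $[1,\kappa]$ with mean $h$, put $t(s)=s/(s+\lambda)$ and define $\lambda$ and $\Gamma$ by
$$\int t\,d\nu=\alpha,\qquad\Gamma=\frac{1-\alpha}{\int t(1-t)\,d\nu}.$$
For the law with mass $\omega$ at $\kappa$ and mass $1-\omega$ at $1$, we have $h=\alpha(\kappa-1)$, $\lambda=\lambda_*$ and $\Gamma\ge2/\theta_*$. The hypothesis therefore gives
$$\theta\,\Gamma\,t(h)>2.$$
This inequality is preserved under small weak perturbations of $\nu$. So it holds for the law of $p(u)$, with $u$ uniform on $[0,1]$, for some smooth $1$-periodic $p:\mathbb R\to(1,\kappa)$.

Take every $p_j=p$ in Lemma 2.6. By the law of large numbers, (4) and (5), the value $\Phi(D(u),e_1)$ exceeds a positive constant on a set of $u$ whose measure tends to one. Elsewhere it is at least $\frac12\mathbb E\log Z$, which tends to $\frac12\log(1-\alpha)$. Thus $\bar\Phi>0$ for large $n$, and Lemma 2.6 applies. ∎

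Solving $\theta_*=1$ gives the answer for the undamped operator of [13].

**Corollary 3.3.** Let $\theta=1$, let $d/n\to\alpha<1$, and let $n$ be large. If $\kappa<2$, the method is stable under Assumption 2.2. If $\kappa\ge2$, it is stable under Assumption 2.2 when $\alpha>\alpha_*(\kappa)$, and it can diverge almost surely when $\alpha<\alpha_*(\kappa)$, where
$$\alpha_*(\kappa)=\begin{cases}\dfrac{\kappa-2}{2\kappa-2}&\text{if }2\le\kappa\le4,\\[3mm]\dfrac\kappa{\kappa+8}&\text{if }\kappa\ge4.\end{cases}$$

**Remark 3.4.** The extra factor in Theorem 3.2(3) tends to one as $\kappa\to\infty$, uniformly for $\alpha$ bounded away from zero. In this limit the threshold is therefore sharp even for Lipschitz, strongly semismooth gradients with their Clarke Jacobians. For example, for each $C>8$ and large $\kappa$, unit steps can diverge on this class when $\alpha=1-C/\kappa$.

**Remark 3.5.** The global theory of [5] uses the step $1/\hat L$, where $\hat L$ is a relative smoothness constant. The spectral bounds alone give $\hat L\le\kappa$. Theorem 3.2 shows that a step of order $1/\kappa$ is unavoidable, even locally, when $d=o(n)$. For fixed $\alpha>0$, the critical step is instead asymptotic to $4\sqrt{\alpha/((1-\alpha)\kappa)}$. The worst matrices then have about $d$ large eigenvalues. The resulting growth of $\Gamma$ is analogous to the interpolation peak in least squares regression [8].

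## 4 Applications

### 4.1 Rejecting Unsuccessful Steps

Algorithm 1 of [13] stays at the current point when a trial step fails a decrease test. It then changes the parameters of the test and samples again, without shortening the step. Such a safeguard prevents divergence, but with sketched steps it can take exponentially long to move.

**Proposition 4.1.** In Theorem 3.2(2), assume $\alpha>0$. There is $c'>0$, independent of $n$, such that for almost every $x$ the trial point $y$ given by (1) satisfies
$$\mathbb P\big(f(y)\le f(x)\big)\le2e^{-c'n}.$$
Hence a method that resamples whenever the objective increases needs at least $e^{c'n}/2$ trials, in expectation, to leave $x$.

*Proof.* Let $x$ be a point where exactly one quadratic form is active. By (11), the inequality $f(y)\le f(x)$ forces $Y\le(1-\eta)^{-1}\le1+c\alpha_n$. By (10), $\mathbb EY\ge1+2c\alpha_n$. Since $|\nabla Y|=O(1)$, Proposition 1.1 gives the bound. ∎

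This does not conflict with the main theorem of [13]. That theorem assumes uniform Newton differentiability and an oracle that returns a full Newton differential with a given probability.

### 4.2 The Positive Part

The objectives of Section 3 were designed to be extremal. The instability also occurs for the standard piecewise linear semismooth map
$$F(x)=x+(\kappa-1)\max(x,0),$$
which is the gradient of $\frac12\|x\|^2+\frac{\kappa-1}2\|\max(x,0)\|^2$. We use its Clarke Jacobian. For this map we prove growth over every fixed number of steps, which is weaker than almost sure divergence.

**Proposition 4.2.** There is an absolute constant $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$. Let $n$ be even, $d=n/2$ and $\theta=1$. Let $x^0$ be a positive multiple of a vector with $n/2$ entries $1$ and $n/2$ entries $-1$. For every fixed $k$,
$$\mathbb P\Big(\|x^k\|\ge\big(\kappa^{1/4}/5\big)^k\|x^0\|\Big)\to1\qquad\text{as }n\to\infty.$$

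The proof uses a scalar recursion. Let $X_0=\pm1$ with equal probabilities, and let $\xi_0,\xi_1,\dots$ be standard normal, with all these variables independent. Given the law of $X_k$, put $w_k=\mathbb P(X_k>0)$ and choose $\lambda_k>0$ so that
$$a_k=\frac1{1+\lambda_k},\qquad b_k=\frac\kappa{\kappa+\lambda_k},\qquad(1-w_k)a_k+w_kb_k=\frac12.$$
Let $T_k=b_k$ if $X_k>0$ and $T_k=a_k$ otherwise. Define
$$\sigma_k^2=\frac{\mathbb E\,T_k^2X_k^2}{\mathbb E\,T_k(1-T_k)},\qquad X_{k+1}=(1-T_k)(X_k+\sigma_k\xi_k).$$

**Lemma 4.3.** Let $\kappa>1$, and scale $x^0$ to have entries $\pm1$. For fixed $k$, the empirical distribution of the entries of $x^k$ converges in probability to the law of $X_k$, in the quadratic Wasserstein distance.

*Proof.* We argue by induction, conditionally on $x=x^k$, and drop the index $k$. All limits are in probability. By Lemma 2.5, $x$ almost surely has no zero entry. The variable $X$ has no atom at zero, and $0<w<1$.

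Let $x_+$ and $x_-$ be the restrictions of $x$ to its positive and its negative coordinates. Write the next iterate as
$$y=c_+x_++c_-x_-+z_++z_-,$$
where $z_\pm$ is supported on the same coordinates as $x_\pm$ and is orthogonal to it. Lemma 2.7, (6) and Proposition 1.1 give $c_+\to1-b$ and $c_-\to1-a$. They also give $\|y\|^2/n\to\mathbb E(1-2T+\Gamma T^2)X^2$, where $\Gamma=\mathbb E(1-T)/\mathbb E\,T(1-T)$. Hence
$$\tfrac1n\big(\|z_+\|^2+\|z_-\|^2\big)\to(\Gamma-1)\,\mathbb E\,T^2X^2=\sigma^2\,\mathbb E(1-T)^2.$$
The step is an $H$-orthogonal projection, so $\langle y,H(y-x)\rangle=0$. Using $\kappa(1-b)=\lambda b$ and $1-a=\lambda a$, we obtain
$$\tfrac1n\big(\kappa\|z_+\|^2+\|z_-\|^2\big)\to\lambda\,\mathbb E\,T^2X^2=\sigma^2\big(\kappa w(1-b)^2+(1-w)(1-a)^2\big).$$
These two relations show that $\|z_+\|^2/n\to\sigma^2w(1-b)^2$ and $\|z_-\|^2/n\to\sigma^2(1-w)(1-a)^2$.

The law of $y$ is invariant under orthogonal maps of either coordinate block that fix $x$. So, given $c_\pm$ and $\|z_\pm\|$, the directions of $z_\pm$ are independent and uniform in their subspaces. Represent them by normalized Gaussian vectors. Up to an error of norm $o(\sqrt n)$, the entries of $y$ are then $(1-b)(x_i+\sigma g_i)$ for $x_i>0$ and $(1-a)(x_i+\sigma g_i)$ for $x_i<0$, with independent standard normal $g_i$. The law of large numbers completes the induction. ∎

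*Proof of Proposition 4.2.* Put $v_k^2=\mathbb EX_k^2$ and $\delta=4\kappa^{-1/2}$. In this proof $o(1)$ refers to $\kappa\to\infty$ and is uniform in $k$. We show by induction that

$$|w_k-\tfrac12|\le\tfrac34\delta,\qquad\mathbb E\max(X_k,0)^2\ge0.4\,v_k^2.\tag{12}$$

Both statements hold for $k=0$. Assume that they hold up to $k$.

The numbers $(1-w_k)a_k$ and $w_k(1-b_k)$ have difference $\frac12-w_k$ and product at most $1/(4\kappa)$. Their sum is therefore at most $\frac34\delta+\kappa^{-1/2}=\delta$. Hence $\mathbb E\,T_k(1-T_k)\le\delta$, and both $a_k$ and $1-b_k$ are $o(1)$. This gives

$$\sigma_k^2\ge\frac{1-o(1)}\delta\,\mathbb E\max(X_k,0)^2\ge\frac{0.4-o(1)}\delta\,v_k^2.\tag{13}$$

Consequently $X_{k+1}/\sigma_k=\mathbf 1_{\{X_k<0\}}\xi_k+o(1)$ in $L^2$, and so

$$v_{k+1}^2=\big(\tfrac12+o(1)\big)\sigma_k^2,\qquad\mathbb E\max(X_{k+1},0)^2=\big(\tfrac14+o(1)\big)\sigma_k^2.\tag{14}$$

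This proves the second part of (12) for $k+1$.

For the first part, let $\Psi(t)=\mathbb P(\xi_0\le t)-\frac12$. This function is odd and $(2\pi)^{-1/2}$-Lipschitz, and $w_{k+1}-\frac12=\mathbb E\Psi(X_k/\sigma_k)$. The last expression vanishes for $k=0$. For $k\ge1$, the variable $X_k$ differs from a symmetric variable by $(1-T_{k-1})X_{k-1}$. By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E|(1-T_{k-1})X_{k-1}|\le\big(\sqrt{0.3}+o(1)\big)v_{k-1}.$$
By (13) and (14),
$$\sigma_k^2\ge\big(\tfrac14-o(1)\big)\frac{\sigma_{k-1}^2}{\delta}\ge(0.1-o(1))\frac{v_{k-1}^2}{\delta^2}.$$
Therefore $|w_{k+1}-\frac12|\le\big(\sqrt{3/(2\pi)}+o(1)\big)\delta$. Since $\sqrt{3/(2\pi)}<0.7$, this closes the induction for large $\kappa$.

Finally, (13) and (14) give $v_{k+1}^2/v_k^2\ge(\frac1{20}-o(1))\sqrt\kappa>\sqrt\kappa/25$. The iteration is positively homogeneous, so Lemma 4.3 finishes the proof. ∎

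## 5 Conclusions

Newton differentiability with uniformly positive definite, bounded differentials ensures local convergence of Newton's method, but not of its sketched version. With unit steps and no restriction on the condition number, exactly one dimension can be safely discarded. For a given condition number and large $n$, the function $\theta_*$ specifies how much damping a smaller sketch requires.

Three questions remain open. For Lipschitz gradients with their Clarke Jacobians, our bounds on the critical step match only as $\kappa\to\infty$. For the positive part, we have not proved almost sure divergence in a fixed dimension. Finally, our proofs rely on rotation invariance, so they do not cover the coordinate sketches that are also used in [13].
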